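# STORAGE AND SPEED LIMITS FOR SOLVERS OF SYMMETRIC INDEFINITE LINEAR SYSTEMS WITH PRODUCTS OF FIXED RELATIVE ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, MINRES and SYMMLQ solve any nonsingular symmetric system with a handful of stored vectors. We suppose instead that every matrix-vector product or residual carries an arbitrary error of relative norm at most $\epsilon$, for a fixed $\epsilon\in(0,1)$, and that all other operations are exact. We study the worst case over symmetric matrices of any order with eigenvalues of modulus between $1$ and $\kappa$.

For indefinite systems, short recurrences then fail. A recurrence with $m$ vectors, whose coefficients are prescribed or depend continuously on inner products, cannot guarantee a relative residual below $1-C^{m+1}/\kappa$, however many steps it takes. Here $C$ depends only on $\epsilon$. Conversely, an explicit recurrence with $O(\log\kappa)$ vectors converges, given $\epsilon$ and $\kappa$.

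We also find the best possible speed. For large $\kappa$ and tolerances $\tau\le1/\kappa$, deterministic methods need $\Theta(\kappa^\gamma\log(1/\tau))$ products or residuals. The exponent is $\gamma=\pi/(2\arccos\epsilon)$ for indefinite systems and $\gamma=\pi/(2\pi-2\arcsin\epsilon)$ for definite systems.

**Key words.** linear systems, short recurrences, MINRES, SYMMLQ, inexact matrix-vector products, lower bounds

**AMS subject classifications.** 65F10, 65G50, 65Y20

## 1. Introduction.

Let $\mathbf{Ax}=\mathbf b$ be a real symmetric system of order $n$, scaled so that the eigenvalues of $\mathbf A$ lie in

$$S=[1,\kappa]\quad\text{(definite case)}\qquad\text{or}\qquad S=[-\kappa,-1]\cup[1,\kappa]\quad\text{(indefinite case)}.$$

For such systems, MINRES and SYMMLQ [17] compute optimal Krylov approximations with a fixed number of vectors. The Faber–Manteuffel theorem [6] shows how exceptional this is.

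Sleijpen, van der Vorst, and Modersitzki [19] found that the saving in storage can cost accuracy. Given the same Lanczos data, the short recurrence of MINRES can contribute a term of order $u\kappa^2$ to the relative residual, where $u$ is the unit roundoff. A variant that keeps all Lanczos vectors contributes only $u\kappa$. SYMMLQ avoids the square but may converge later, and the effect disappears for diagonal matrices.

That comparison concerns three particular methods. It suggests questions about all methods.

• Can a solver be sensitive to errors *because* it stores few vectors, so that no rearrangement of its formulas will help?

• If so, how many vectors are needed, and does indefiniteness matter?

• How fast can a solver converge when the accuracy of its products is fixed?

We answer these questions in the following model. The vector $\mathbf b$ is known exactly, and linear combinations and inner products are exact. The matrix is available through *evaluations*: for a chosen scalar $\xi$ and vector $\mathbf v$ one obtains

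$$\mathbf w=\mathbf r+\mathbf f,\qquad \mathbf r=\xi\mathbf b-\mathbf{Av},\qquad \|\mathbf f\|\le\epsilon\|\mathbf r\|. \tag{1}$$

This is a product if $\xi=0$ and a residual if $\xi=1$. Errors that satisfy (1) are called *admissible*. The model is generous to the solver, since the error is relative to the result and not to $\|\mathbf A\|\|\mathbf v\|$. It covers results that are computed accurately and then rounded or compressed. After a change of variables, it also covers residuals to which a positive definite preconditioner is applied by an inner iteration, with relative error $\epsilon$ in the norm of the preconditioner.

A *recurrence with $m$ vectors* keeps an $n$ by $m$ array $\mathbf Y_j$, with $\mathbf Y_0=\mathbf 0$. For $j=1,\dots,k$ it computes

$$\mathbf v_j=[\mathbf b,\mathbf Y_{j-1}]\,c_j,\qquad \mathbf w_j=\xi_j\mathbf b-\mathbf{Av}_j+\mathbf f_j,\qquad \mathbf Y_j=[\mathbf b,\mathbf Y_{j-1},\mathbf w_j]\,G_j, \tag{2}$$

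and it returns $\mathbf x_k=[\mathbf b,\mathbf Y_k]\,c_{k+1}$. The coefficients $\xi_j,c_j,G_j$ may change arbitrarily with $j$. They are either *prescribed*, or they are continuous functions of the inner products among $\mathbf b$ and the $\mathbf w_i$ obtained so far.

MINRES and SYMMLQ have this form with $m\le5$, once their divisors are bounded below by an arbitrarily small positive threshold. Restarts and iterative refinement at prescribed steps also fit (2).

For fixed $\epsilon\in(0,1)$, and in the worst case over $n$, $\mathbf A$, $\mathbf b$, and admissible errors, we prove the following.

1. **Short recurrences fail** (Theorem 2.5). In the indefinite case, no recurrence with $m$ vectors guarantees a relative residual below $1-C^{m+1}/\kappa$, whatever the value of $k$.
2. **Logarithmic storage suffices** (Theorem 3.2). An explicit recurrence with $O(\ln\kappa)$ vectors converges. Thus $\Theta(\ln\kappa)$ vectors are necessary and sufficient in the indefinite case. In the definite case one vector is enough.
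3. **The optimal speed** (Corollary 4.3). Put

$$\gamma\equiv\frac{\pi}{2\phi},\qquad \phi=\phi(\epsilon)\equiv\begin{cases}\pi-\arcsin\epsilon&\text{(definite case)},\\ \frac\pi2-\arcsin\epsilon&\text{(indefinite case)}.\end{cases} \tag{3}$$

For large $\kappa$, a deterministic method needs $\Theta(\kappa^\gamma\ln(1/\tau))$ evaluations to reach a relative residual $\tau\le1/\kappa$. This order is attained with $O(\ln\kappa\,\ln\ln\kappa)$ vectors.

For $\epsilon=0.1$ the two exponents are about $0.516$ and $1.068$. For $\epsilon=\frac12$ they are $\frac35$ and $\frac32$.

Most earlier analyses treat specific methods. Greenbaum [10] and Chen [3] interpret the perturbed Lanczos process as an exact process for a larger matrix, provided that the errors are small in terms of $k$. Inexact Krylov methods are analyzed in [18, 20]. Relative errors as in (1) are studied for the Chebyshev and Richardson methods in [8], for conjugate gradients in [9], and for momentum methods in [12]. For fixed $\epsilon$ and growing $\kappa$, the guarantees that we know of from this literature are no better than the order $\kappa$ of steepest descent; see also [11].

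Lower bounds for all algorithms with exact products are given in [14, 4]. For nonsymmetric matrices, bounds governed by an angle in the spectrum are given in [2]. We know of no earlier result in which errors force the storage of a symmetric solver to grow with $\kappa$. Several of our tools come from control theory, and they are credited where they are used.

**Notations.** Boldface is used for $n$-dimensional quantities. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_*$ is the sum of the singular values. The *corner at $t$* of a square matrix is its submatrix with rows $>t$ and columns $\le t$. We assume $\kappa\ge3$. The constants $c,C,C_1,\dots$ are positive and depend only on $\epsilon$, as do those hidden in $O(\cdot)$ and $\Theta(\cdot)$. The values of $c$ and $C$ may differ between statements.

## 2. The storage needed for indefinite systems.

In sections 2.1–2.3 we consider the indefinite case.

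### 2.1. The basic formulas for prescribed coefficients.

Write $\mathbf r_j=\xi_j\mathbf b-\mathbf{Av}_j$. Set $\mathbf v_{k+1}=\mathbf x_k$ and $\xi_{k+1}=1$, so that $\mathbf r_{k+1}$ is the final residual. Elimination of the $\mathbf Y_j$ from (2) gives

$$\mathbf v_j=a_j\mathbf b+\sum_{i<j}L_{ji}\mathbf w_i\qquad(j=1,\dots,k+1), \tag{4}$$

with $L$ strictly lower triangular. For $j>t$, the vectors $\mathbf w_1,\dots,\mathbf w_t$ enter (4) only through the $m$ columns of $\mathbf Y_t$. Hence every corner of $L$ has rank at most $m$. This relation between storage and rank is standard for time-varying systems [5].

The first lemma turns tolerance of errors into a resolvent bound. Its separation argument is a form of the lossless S-procedure; cf. [13].

LEMMA 2.1. *Let $0\le\tau<1$. Suppose that a recurrence with $m$ vectors and prescribed coefficients gives $\|\mathbf b-\mathbf{Ax}_k\|\le\tau\|\mathbf b\|$ for all $\mathbf A$ with spectrum in $S$, all $\mathbf b$, and all admissible errors. Then there is a real strictly lower triangular matrix $L$, with corners of rank at most $m$, such that*

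$$\|(I+\lambda L)^{-1}-I\|\le1/\epsilon\qquad(\lambda\in S) \tag{5}$$

*and $\|L\|\ge\epsilon(1-\tau)$.*

*Proof.* We start from (4). If $\mathbf r_j=\mathbf 0$ in every admissible run, for some $j\le k$, then also $\mathbf w_j=\mathbf 0$, and we delete row and column $j$. Deletions do not increase the ranks of corners. We keep the name $k$ for the number of remaining steps.

For arbitrary data $\mathbf A,\mathbf b,\mathbf f_1,\dots,\mathbf f_k$, with spectrum in $S$ but not necessarily admissible, define

$$q_0=\|\mathbf r_{k+1}\|^2-\tau^2\|\mathbf b\|^2,\qquad q_j=\epsilon^2\|\mathbf r_j\|^2-\|\mathbf f_j\|^2\quad(1\le j\le k).$$

These quantities add when we take the direct sum of two sets of data. The vectors $(q_0,\dots,q_k)$ therefore form a convex cone. By assumption, this cone misses the open positive orthant. So there are $d_j\ge0$, not all zero, with $\sum_jd_jq_j\le0$ for all data.

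For each $j\ge1$ there is an admissible run with $\mathbf r_j\ne\mathbf 0$. If we replace $\mathbf f_j,\dots,\mathbf f_k$ by zero, the run stays admissible and has $q_j>0$. The direct sum of these runs has $q_1,\dots,q_k>0$. Hence $d_0>0$, and we may take $d_0=1$.

Now let $n=1$ and $\mathbf A=\lambda\in S$. Collect the scalars $r_j,f_j,\xi_j,a_j$ in vectors of length $k+1$. The value of $f_{k+1}$ is immaterial, since the last column of $L$ is zero. Then

$$r=(\xi-\lambda a)b-\lambda L(r+f),\qquad r_{k+1}^2+\epsilon^2\sum_{j\le k}d_jr_j^2\le\tau^2b^2+\sum_{j\le k}d_jf_j^2. \tag{6}$$

Suppose that $d_j=0$, and take $b=0$ and $f=e_j$. If $i=k+1$ or $d_i>0$, then (6) gives $r_i=0$ for all $\lambda\in S$. But $r_i$ is a polynomial in $\lambda$ with linear term $-\lambda L_{ij}$, so $L_{ij}=0$. The steps with $d_j=0$ thus have no influence on the others, and we delete them too.

We multiply $r_j,f_j,\xi_j,a_j$ by $\sqrt{d_j}$ for the remaining $j\le k$. This is a diagonal similarity of $L$, after which (6) holds with all $d_j=1$.

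For $b=0$ we have $r=((I+\lambda L)^{-1}-I)f$ and $\epsilon\|r\|\le\|f\|$, which is (5). For $b=1$ and $f=0$ we have $|r_{k+1}|\le\tau$ and $\|r\|\le1/\epsilon$. Choose $\lambda=\pm1$ with $\lambda a_{k+1}\le0$. The last row of the equation in (6) then gives $\tau\ge1-\|L\|/\epsilon$. ∎

### 2.2. Triangular matrices with a bounded resolvent.

Throughout this subsection, $L$ is real, strictly lower triangular, and satisfies (5). Put $K=2/\epsilon$. For an interval $\mathcal J$ of indices, let $L_{\mathcal J}$ be the corresponding principal submatrix, and let

$$R_{\mathcal J}(z)=(I+zL_{\mathcal J})^{-1}.$$

This is a polynomial in $z$. By triangularity, it is a principal submatrix of $(I+zL)^{-1}$. Hence (5) holds for $L_{\mathcal J}$, and $\|R_{\mathcal J}(\lambda)\|\le K$ on $S$.

We call $\mathcal J$ a *$\lambda$-cell* if

$$1/\lambda<\|L_{\mathcal J}\|\le5K/\lambda.$$

LEMMA 2.2. *Let $1\le\lambda\le\kappa$.*

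(a) *If $\mathcal J_1,\mathcal J_2$ are consecutive intervals with $\|L_{\mathcal J_1}\|,\|L_{\mathcal J_2}\|\le1/\lambda$, then the block $L_{21}$ with rows $\mathcal J_2$ and columns $\mathcal J_1$ has norm at most $4K/\lambda$.*

(b) *Every interval can be split into consecutive $\lambda$-cells, possibly followed by one interval $\mathcal J$ with $\|L_{\mathcal J}\|\le1/\lambda$.*

*Proof.* The off-diagonal block $R_{21}$ of $R_{\mathcal J_1\cup\mathcal J_2}(\lambda)$ satisfies

$$\lambda L_{21}=-(I+\lambda L_{\mathcal J_2})\,R_{21}\,(I+\lambda L_{\mathcal J_1}),$$

which gives (a). For (b), start at the left and add indices until the norm first exceeds $1/\lambda$. A single index has norm $0$, so by (a) the norm is then at most $(1+4K)/\lambda\le 5K/\lambda$. Repeat with the remaining indices. ∎

We call the splitting in (b) the *$\lambda$-partition*. The next lemma says that the number of cells grows faster than linearly in $\lambda$. It needs (5) on both half-axes.

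LEMMA 2.3. *There are $\alpha>1$ and $M_0\ge1$, depending only on $\epsilon$, with the following property. If $\lambda\ge10K$, $M\ge M_0$, and $M\lambda\le\kappa$, then every $\lambda$-cell $\mathcal J$ contains at least $M^\alpha$ disjoint $M\lambda$-cells.*

*Proof.* For real $|t|\le1$ we have $\|tL_{\mathcal J}\|\le\frac12$, so $\|R_{\mathcal J}(t)-I\|\le1$. Thus $\|R_{\mathcal J}(t)-I\|\le1/\epsilon$ on all of $[-\kappa,\kappa]$. For $z=t(1+\mathrm iy)$, with $|t|\le\kappa$ and $|y|\le\epsilon/2$, the identity

$$I+zL_{\mathcal J}=(I+tL_{\mathcal J})\bigl(I+\mathrm iy(I-R_{\mathcal J}(t))\bigr)$$

gives $\|R_{\mathcal J}(z)\|\le2K$. The subharmonic function

$$g(z)=\ln\bigl(\|R_{\mathcal J}(z)\|/(2K)\bigr)$$

is therefore nonpositive for $|z|\le\kappa$ in a double sector around the real axis. Each of the two complementary sectors has opening

$$\pi/\gamma_1\equiv\pi-2\arctan(\epsilon/2),\qquad\text{so that}\quad\gamma_1>1.$$

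Let the $M\lambda$-partition of $\mathcal J$ contain $N$ cells. Write $L_{\mathcal J}=D+L'$, where $D$ is the block diagonal part. For $|z|\le\varrho\equiv M\lambda/(10K)$ we have $\|zD\|\le\frac12$ and $\|zL'\|\le2\varrho\|L_{\mathcal J}\|\le M$. There are at most $N+1$ blocks, so

$$R_{\mathcal J}(z)=\sum_{i=0}^N\bigl(-(I+zD)^{-1}zL'\bigr)^i(I+zD)^{-1}.$$

It follows that $g(z)\le N\ln(1+2M)$ for $|z|\le\varrho$.

Since $R_{\mathcal J}'(0)=-L_{\mathcal J}$, Cauchy's estimate gives a point $z_0$ with $|z_0|=6K\lambda$ and $\|R_{\mathcal J}(z_0)\|>6K$. Hence $g(z_0)>1$. If $M>60K^2$, then $|z_0|<\varrho$, and $z_0$ must lie in a complementary sector. Lemma A.1 yields

$$1\le2N\ln(1+2M)\,(60K^2/M)^{\gamma_1}.$$

The assertion follows with $\alpha=(1+\gamma_1)/2$ and $M_0$ large enough. ∎

We now bring in the ranks of the corners. Within any cell, some information must be carried across a smaller cell, and this occupies part of the storage. By Lemma 2.3, there is a still smaller cell on which the occupied part has little effect. The argument can then be repeated there with less storage.

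PROPOSITION 2.4. *There is a constant $C_1$ such that, if all corners of $L$ have rank at most $m$, then*

$$\min(\|L\|,1)<10K\,C_1^{m+1}/\kappa.$$

*Proof.* For integers $d\ge1$ put

$$M_d=\max\bigl\{M_0,\ (3\cdot10^6K^4d^3)^{1/(\alpha-1)}\bigr\}.$$

This grows polynomially in $d$, so there is a $C_1$ with $50K^2M_d\le C_1^d$ for all $d$.

Suppose that the assertion is false. Then $\lambda_0\equiv10K/\min(\|L\|,1)$ satisfies $C_1^{m+1}\lambda_0\le\kappa$. For an integer $0\le\ell\le m$, a *stage of rank $\ell$* consists of

- a number $\lambda$ with $\lambda_0\le\lambda\le C_1^{m-\ell}\lambda_0$,
- a $\lambda$-cell $\mathcal J$, and
- a matrix $P$ with $\|P\|_*\le1/(26\lambda)$, such that all corners of $B\equiv L_{\mathcal J}-P$ have rank at most $\ell$.

The matrix $P$ need not be triangular. Since $\|L\|>1/\lambda_0$, Lemma 2.2 provides a stage of rank $m$, with $\lambda=\lambda_0$ and $P=0$. We show that every stage leads to a stage of smaller rank, which is impossible.

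*Step 1: a block that bridges a cell.* Put $\mu=50K^2\lambda$, so that $\mu\le C_1\lambda\le\kappa$. Let $\mathcal J_1,\dots,\mathcal J_p$ be the $\mu$-partition of $\mathcal J$.

The block diagonal of $L_{\mathcal J}$ has norm at most $5K/\mu$. By Lemma 2.2(a), applied with $\mu/(5K)$, its first block subdiagonal has norm at most $20K^2/\mu$. The rest of $L_{\mathcal J}$ therefore has norm at least

$$1/\lambda-25K^2/\mu=1/(2\lambda).$$

Apply Lemma A.2 to this rest, taking for $\Phi_{ij}$, $i>j$, the block with rows $\mathcal J_{i+1}$ and columns $\mathcal J_j$. We obtain an interval $\mathcal I=\mathcal J_t$, with $1<t<p$, such that the block of $L_{\mathcal J}$ with rows after $\mathcal I$ and columns before $\mathcal I$ has $\|\cdot\|_*$ at least $1/(4\pi\lambda)\ge1/(13\lambda)$. As $t<p$, the interval $\mathcal I$ is a $\mu$-cell.

The same block of $B$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$ with sum at least $1/(26\lambda)$. Since $\sum d^{-2}<2$, there is a $d\ge1$ with

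$$\sigma_d\ge1/(52d^2\lambda).$$

This block lies within a corner of $B$, so $d\le\ell$.

*Step 2: removal of $d$ dimensions.* Let $U$ and $V$ contain the first $d$ left and right singular vectors of this block, extended by zeros to $\mathcal J$. Define

$$Q=BV(U^TBV)^{-1}U^TB.$$

From $\|B\|\le6K/\lambda$ we get $\|Q\|_*\le d\|B\|^2/\sigma_d\le1872K^2d^3/\lambda$. Hence

$$\|P+Q\|_*\le1900K^2d^3/\lambda. \tag{7}$$

Consider a corner $B_c$ of $B$ at an index in $\mathcal I$. Its rows include the support of $U$, and its columns include the support of $V$. With $U$ and $V$ restricted accordingly, the same corner of $B-Q$ is

$$B_c-B_cV(U^TB_cV)^{-1}U^TB_c.$$

The kernel of this matrix contains $\ker B_c\oplus\operatorname{range}V$, so its rank is at most $\ell-d$. This is Wedderburn's rank reduction.

*Step 3: passage to a smaller cell.* Put $\lambda'=M_d\mu$. Then

$$\lambda'\le C_1^d\lambda\le C_1^{m-(\ell-d)}\lambda_0\le\kappa.$$

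By Lemma 2.3, $\mathcal I$ contains at least $M_d^\alpha$ disjoint $\lambda'$-cells. The sum of $\|\cdot\|_*$ over disjoint principal submatrices is at most $\|\cdot\|_*$ of the whole matrix. By (7), one of these cells, say $\mathcal J'$, carries a principal submatrix $P'$ of $P+Q$ with

$$\|P'\|_*\le\frac{1900K^2d^3}{\lambda M_d^\alpha}=\frac{95000K^4d^3}{\lambda'M_d^{\alpha-1}}\le\frac1{26\lambda'}.$$

The corners of $L_{\mathcal J'}-P'$ are submatrices of the corners considered in Step 2. So $\lambda',\mathcal J',P'$ form a stage of rank $\ell-d$. ∎

### 2.3. Coefficients that depend on inner products.

The errors that defeat a recurrence depend on its coefficients. In a method such as MINRES, the coefficients depend in turn on the errors. A fixed point argument resolves this circularity.

THEOREM 2.5. *For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Consider a recurrence* (2) *with $m$ vectors and any number $k$ of steps, whose coefficients are prescribed or depend continuously on the inner products. Then there are a symmetric matrix $\mathbf A$ with spectrum in $[-\kappa,-1]\cup[1,\kappa]$, a vector $\mathbf b\ne\mathbf 0$, and admissible errors for which*

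$$\|\mathbf b-\mathbf{Ax}_k\|\ge\Bigl(1-\frac{C^{m+1}}{\kappa}\Bigr)\|\mathbf b\|. \tag{8}$$

*In particular, a recurrence that always halves the residual has $m+1\ge\ln(\kappa/2)/\ln C$.*

*Proof.* Take $C=10KC_1/\epsilon$ and $\tau=1-C^{m+1}/\kappa$. We may assume $\tau>0$. If a recurrence with prescribed coefficients guaranteed the reduction $\tau$, then Lemma 2.1 would give

$$\min(\|L\|,1)\ge\epsilon(1-\tau)\ge10KC_1^{m+1}/\kappa.$$

This contradicts Proposition 2.4 and proves the theorem for prescribed coefficients.

For the general case, consider data with spectrum in $S$, with $\|\mathbf b\|=1$, and with arbitrary $\mathbf f_j$. Put $\mathbf Z=[\mathbf b,\mathbf f_1,\dots,\mathbf f_k]$ and define the list of moments

$$\Gamma=(\mathbf Z^T\mathbf A^l\mathbf Z)_{l=0}^{2k+2}.$$

For a given list $\chi$ of coefficients, all inner products among $\mathbf b$ and the $\mathbf w_j,\mathbf r_j,\mathbf f_j$ are linear in $\Gamma$ and polynomial in $\chi$. By induction over the steps, the coefficients that the recurrence chooses on these data form a continuous function $\chi(\Gamma)$.

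We choose bounds $F_1,\dots,F_k$ successively. Consider all data with $\|\mathbf f_i\|\le F_i$ for $i<j$. By continuity, the coefficients chosen on such data that determine $\mathbf r_j$ lie in a bounded set. So there is an $F_j$ such that $\epsilon\|\mathbf r_j\|\le F_j$ whenever any of these coefficients are used with any of these data.

Let $\mathcal M$ be the set of all $\Gamma$ that arise from data with $\|\mathbf f_j\|\le F_j$ for all $j$. Weighted direct sums show that $\mathcal M$ is convex. By diagonalization of $\mathbf A$, each $\Gamma\in\mathcal M$ is a sum of lists $(\lambda^lzz^T)_l$, with $\lambda\in S$ and $z\in\mathbb R^{k+1}$. Carathéodory's theorem bounds the number of terms needed, and $\sum\|z\|^2\le1+\sum F_j^2$. Hence $\mathcal M$ is compact.

For $\Gamma\in\mathcal M$, let $\mathcal F(\Gamma)$ consist of those $\Gamma'\in\mathcal M$ whose data, used with the prescribed coefficients $\chi(\Gamma)$, satisfy

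$$\|\mathbf f_j\|^2\le\epsilon^2\|\mathbf r_j\|^2\quad(j\le k),\qquad\|\mathbf r_{k+1}\|^2\ge\tau^2.$$

These inequalities are linear in $\Gamma'$ and continuous in $(\Gamma,\Gamma')$. So $\mathcal F$ has convex values and a closed graph. Its values are nonempty by the first part of the proof and the choice of the $F_j$.

Kakutani's fixed point theorem gives a $\Gamma\in\mathcal F(\Gamma)$. On data with these moments, the recurrence chooses the coefficients $\chi(\Gamma)$, the errors are admissible, and (8) holds. ∎

### 2.4. Definite matrices and diagonal matrices.

Theorem 2.5 has no counterpart in the definite case. Let $\mathbf w$ be an evaluation of the residual $\mathbf r$, and update $\mathbf x\leftarrow\mathbf x+h\mathbf w$ with $h=(1-\epsilon)/(4\kappa)$. For the error $\mathbf e=\mathbf A^{-1}\mathbf r$, the quantity $\mathbf e^T\mathbf{Ae}$ decreases by

$$2h\,\mathbf r^T\mathbf w-h^2\mathbf w^T\mathbf{Aw}\ge h(1-\epsilon)\|\mathbf r\|^2\ge h(1-\epsilon)\,\mathbf e^T\mathbf{Ae}.$$

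So one vector suffices for every $\kappa$.

The obstruction also disappears if $\mathbf A$ is diagonal and each coordinate of an evaluation has relative error at most $\epsilon$. Evaluate $\mathbf y\approx\mathbf b-\mathbf{Ax}$, then $\mathbf w\approx\mathbf{Ay}$, and update $\mathbf x\leftarrow\mathbf x+\mathbf w/(4\kappa^2)$. Each coordinate of the error is multiplied by

$$1-\frac{\lambda^2(1+\eta_1)(1+\eta_2)}{4\kappa^2}\in\Bigl[0,\,1-\frac{(1-\epsilon)^2}{4\kappa^2}\Bigr],\qquad|\eta_1|,|\eta_2|\le\epsilon.$$

Here two vectors suffice, whatever the signs of the eigenvalues. As in [19, section 2.5], diagonal test problems can hide the difficulty.

## 3. Error analysis for a recurrence of logarithmic length.

We now treat the definite and indefinite cases together, with $\phi$ and $\gamma$ as in (3).

The construction combines known devices. A stationary iteration is described by an analytic function on a disc, as in [15]. Its errors are controlled by the small gain argument [21]. The function imitates a fractional power, which has constant phase [1], by means of geometrically spaced zeros and poles [16].

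### 3.1. A rational function with bounded phase.

Let $0<\delta\le1$, and define $\epsilon'>\epsilon$ by $\phi(\epsilon')=\phi(\epsilon)/(1+\delta/3)$. We take $\delta\le\delta_0(\epsilon)$, so small that $\epsilon'$ exists and $\epsilon'\le(1+\epsilon)/2$. Then $\epsilon'-\epsilon\ge c\delta$. Put

$$\beta=\frac1{\gamma(1+\delta)},\qquad h=\frac1{\ln(15/\delta)},\qquad q=e^h,\qquad a_i=\frac8\beta\,q^i\quad(i\in\mathbb Z),\qquad c_0=\frac{1-\epsilon'}{3e^6}.$$

Note that $\beta<2$ and $h<1$. Let $N$ be the smallest integer with $c_0q^{N\beta}\ge4e^4\kappa$, and let $T=12a_N/\beta$. Then

$$N\le C\ln\kappa\,\ln(2/\delta),\qquad T\le C\kappa^{\gamma(1+\delta)}. \tag{9}$$

Define

$$W(s)=\prod_{i=0}^{N-1}\frac{1+s/a_i}{1+s/(q^\beta a_i)},\qquad \Psi(s)=c_0\,\frac{s-1}{s+1}\,\frac{T+s}{T-s}\,W(s).$$

Finally, let $\omega=-1$ in the definite case and $\omega=\mathrm i$ in the indefinite case.

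LEMMA 3.1. *If $\operatorname{Re}s\ge0$ or $s=\infty$, then $|\omega\Psi(s)-\lambda|\ge\epsilon'|\lambda|$ for all $\lambda\in S$.*

*Proof.* We use

$$\ln W(s)=\sum_{i=0}^{N-1}\int_{a_i}^{q^\beta a_i}\Bigl(\frac1y-\frac1{y+s}\Bigr)dy,\qquad|y+s|^2\ge y^2+|s|^2. \tag{10}$$

*Case $|s|\le3a_0$.* By (10),

$$|\ln W(s)|\le\frac{|s|}{a_0}\,\frac{1-q^{-\beta}}{1-q^{-1}}\le6.$$

Also $|s|\le T/2$. Hence $|\Psi(s)|\le3e^6c_0=1-\epsilon'$, and the assertion follows from $|\lambda|\ge1$.

*Case $|s|\ge a_N$.* Now

$$|\ln W(s)-N\beta h|\le\frac{q^\beta-1}{q-1}\le4.$$

Since $|s|\ge4$, we get $|\Psi(s)|\ge\frac12c_0e^{-4}q^{N\beta}\ge2\kappa$. The assertion follows from $|\lambda|\le\kappa$.

*Case $3a_0\le|s|\le a_N$.* By (10), $|\arg W(s)|\le\sum_{i=0}^{N-1}\vartheta_i$, where

$$\vartheta_i\equiv\int_{a_i}^{q^\beta a_i}\frac{|s|\,dy}{y^2+|s|^2}=\int_0^{\beta h}\frac{dv}{2\cosh\bigl(v+ih+\ln(a_0/|s|)\bigr)}.$$

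Poisson's summation formula gives, for real $v$,

$$\sum_{i\in\mathbb Z}\frac h{2\cosh(v+ih)}\le\frac\pi2\sum_{l\in\mathbb Z}\frac1{\cosh(\pi^2l/h)}\le\frac\pi2\bigl(1+5e^{-1/h}\bigr)=\frac\pi2\Bigl(1+\frac\delta3\Bigr).$$

Since $(1+\delta/3)^2\le1+\delta$, it follows that

$$\sum_{i\in\mathbb Z}\vartheta_i\le\frac{\beta\pi}2\Bigl(1+\frac\delta3\Bigr)\le\phi(\epsilon').$$

In $\vartheta_i$ we have $y\le|s|$ for $i<0$, and $y\ge|s|$ for $i\ge N$. Therefore

$$\sum_{i<0}\vartheta_i\ge\frac{a_0}{2|s|}\,\frac{q^\beta-1}{q-1}\ge\frac{a_0\beta}{4|s|}=\frac2{|s|},\qquad \sum_{i\ge N}\vartheta_i\ge\frac{|s|}{2a_N}\,\frac{1-q^{-\beta}}{1-q^{-1}}\ge\frac{\beta|s|}{6a_N}=\frac{2|s|}T.$$

For $|\zeta|<1$ one has $|\arg\frac{1+\zeta}{1-\zeta}|\le2|\zeta|$. With $\zeta=-1/s$ and $\zeta=s/T$, these two sums thus bound the arguments of the other two factors of $\Psi$. So $|\arg\Psi(s)|\le\phi(\epsilon')$.

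By (3), the angle between $\omega\Psi(s)$ and any $\lambda\in S$ is then at least $\arcsin\epsilon'$. This gives the assertion. ∎

### 3.2. The iteration and its convergence.

Put

$$\rho=\frac{T+1}{T-1},\qquad s(t)=T\,\frac{\rho-t}{\rho+t},\qquad\psi(t)=\omega\Psi(s(t)).$$

The map $s$ takes the disc $|t|\le\rho$ onto the closed right half-plane, including $\infty$. We have $s(1)=1$, so $\psi(1)=0$. Direct substitution gives

$$-\frac1{\psi(t)}=t\cdot\frac{t-\rho^2}{\omega c_0\rho^2(1-t)}\prod_{i=0}^{N-1}\frac{1+s(t)/(q^\beta a_i)}{1+s(t)/a_i}\equiv t\prod_{i=0}^N\frac{p_i+p_i't}{1-p_i''t}. \tag{11}$$

Each factor corresponds to a two-term recurrence. This leads to the algorithm in Figure 1.

```
x = 0,  y_0 = ... = y_N = 0
repeat
   z ← evaluation of b − A x
   for i = 0, ..., N
      z_new ← p_i z + y_i
      y_i   ← p'_i z + p''_i z_new
      z     ← z_new
   end for
   x ← z
end repeat
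```

FIG. 1. *The iteration defined by* (11).

In the indefinite case the vectors are complex, but only real evaluations are needed. Let $\mathbf x=\mathbf x'+\mathrm i\mathbf x''$ have residual $\mathbf r=\mathbf r'+\mathrm i\mathbf r''$. We evaluate the real residuals $\mathbf b-\mathbf A(\mathbf x'\pm\mathbf x'')=\mathbf r'\pm\mathbf r''$, with errors $\mathbf f_\pm$. Their half sum and half difference give $\mathbf r$ with an error $\mathbf f$ that satisfies

$$\|\mathbf f\|^2=\tfrac12\bigl(\|\mathbf f_+\|^2+\|\mathbf f_-\|^2\bigr)\le\epsilon^2\|\mathbf r\|^2.$$

At the end we return $\mathbf x'$, for which $\|\mathbf r'\|\le\|\mathbf r\|$. In both cases we obtain a recurrence (2) with prescribed coefficients and $m\le2N+5$.

THEOREM 3.2. *Let $0<\epsilon<1$ and $0<\delta\le1$. There is a recurrence with prescribed coefficients and at most $C\ln\kappa\,\ln(2/\delta)$ vectors, using only evaluations of residuals, such that*

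$$\|\mathbf b-\mathbf{Ax}_k\|\le\frac{C\kappa^{2\gamma}}\delta\exp\Bigl(-\frac{ck}{\kappa^{\gamma(1+\delta)}}\Bigr)\|\mathbf b\| \tag{12}$$

*for all $k$, all symmetric $\mathbf A$ with spectrum in $S$, all $\mathbf b$, and all admissible errors.*

*Proof.* It suffices to treat $\delta\le\delta_0$, since the recurrence for $\delta_0$ also serves for larger $\delta$.

In this proof, $\mathbf x_j,\mathbf r_j,\mathbf f_j$ denote the iterate, its true residual, and the evaluation error in pass $j=0,1,\dots$ of Figure 1. To bound a particular residual we may set all later errors to zero. Then $\mathbf f(t)=\sum_j\mathbf f_jt^j$ is a polynomial. By (11), the generating functions satisfy

$$\mathbf x(t)=-\frac{\mathbf r(t)+\mathbf f(t)}{\psi(t)},\qquad\mathbf r(t)=\frac{\mathbf b}{1-t}-\mathbf{Ax}(t).$$

With $\mathbf H(t)=(\psi(t)\mathbf I-\mathbf A)^{-1}\mathbf A$, this gives

$$\mathbf r(t)=\frac{\mathbf I+\mathbf H(t)}{1-t}\,\mathbf b+\mathbf H(t)\mathbf f(t).$$

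Lemma 3.1 shows that $\|\mathbf H(t)\|\le1/\epsilon'$ for $|t|\le\rho$. Moreover, $\mathbf H(1)=-\mathbf I$. So the rational function $\mathbf r(t)$ has no pole in this closed disc, and

$$\mathcal R\equiv\Bigl(\sum_j\rho^{2j}\|\mathbf r_j\|^2\Bigr)^{1/2}$$

is finite. Parseval's identity on $|t|=\rho$, together with $\|\mathbf f_j\|\le\epsilon\|\mathbf r_j\|$, yields

$$\mathcal R\le\frac{1+1/\epsilon'}{\rho-1}\|\mathbf b\|+\frac\epsilon{\epsilon'}\,\mathcal R.$$

Since $\rho-1\ge2/T$ and $\rho\ge e^{2/T}$, we conclude that

$$\|\mathbf r_j\|\le\frac T{\epsilon'-\epsilon}\,e^{-2j/T}\|\mathbf b\|.$$

Each pass takes at most two evaluations, so (12) follows from (9). ∎

For fixed $\delta$, the storage is $O(\ln\kappa)$. This matches Theorem 2.5.

## 4. The number of evaluations needed by any method.

We now show that the exponent $\gamma$ cannot be improved, even with unlimited storage. Put

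$$\theta=\arcsin\epsilon,\qquad\varrho=(\kappa-1)\cos\theta,$$

and assume that $\kappa$ is so large that $\varrho>4$. Let $X$ be the compact set of pairs $(\lambda,\eta)$ with

$$\lambda\in S,\quad2\le|\lambda|\le\kappa-1,\qquad\eta=e^{\mathrm i\varphi}\cos\varphi,\quad|\varphi|\le\theta.$$

Note that $|\eta-1|=|\sin\varphi|\le\epsilon$. Define

$$\mu_k=\min_p\ \max_{(\lambda,\eta)\in X}|p(\lambda\eta)|,$$

where $p$ ranges over the real polynomials of degree at most $k$ with $p(0)=1$. Then $0<\mu_k\le1$.

LEMMA 4.1. $\mu_k\ge\exp(-Ck/\kappa^\gamma)$.

*Proof.* Let $p$ be optimal. Put $g=\ln(|p|/\mu_k)$ and $U(r)=\max_{|z|\le r}g(z)$, so that $U(r)\ge g(0)\ge0$.

We have $g(z)\le0$ if $2\le|z|\le\varrho$ and $|\arg z|\le\theta$. In the indefinite case the same holds if $|\arg(-z)|\le\theta$. The remaining one or two sectors have opening $2\phi=\pi/\gamma$.

By Bernstein's inequality, a polynomial of degree $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|y|+1)^k$ at $y\in\mathbb C$. Applied on $[\varrho/2,\varrho]$, this gives $U(\varrho)\le k\ln15$. Lemma A.1, applied to $g-U(2)$ in the remaining sectors, now gives

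$$U(4)\le U(2)+2k\ln(15)\,(4/\varrho)^\gamma.$$

On the other hand, $g\le0$ on $[3,4]$. In the disc $|z|<4$, slit along this segment, the harmonic measure of the slit has a positive minimum $c_2$ on $|z|\le2$. Hence $U(2)\le(1-c_2)U(4)$.

Together, these inequalities give $\ln(1/\mu_k)=g(0)\le U(4)\le Ck/\kappa^\gamma$. ∎

The passage from polynomials to arbitrary algorithms uses the resisting oracle technique; cf. [14].

THEOREM 4.2. *Let $(\kappa-1)\sqrt{1-\epsilon^2}>4$. For every deterministic algorithm that knows $\mathbf b$ and makes $k$ evaluations* (1)*, there are a symmetric $\mathbf A$ with spectrum in $S$, a vector $\mathbf b\ne\mathbf0$, and admissible errors for which its output $\mathbf x_k$ satisfies*

$$\|\mathbf b-\mathbf{Ax}_k\|\ge\tfrac14\exp(-Ck/\kappa^\gamma)\,\|\mathbf b\|.$$

*Proof.* By the minimax theorem, there is a probability measure $\nu$ on $X$ such that

$$\int|p(\lambda\eta)|^2\,d\nu\ge\mu_k^2\,p(0)^2 \tag{13}$$

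for all real $p$ of degree at most $k$. By Carathéodory's theorem, we may take $\nu$ with finite support.

Regard $\mathcal H=L^2(\nu;\mathbb C)$ as a real Euclidean space. Multiplication by $\lambda$ is a symmetric operator on it, and the constant function $1$ is a unit vector. On $\mathbb R\oplus\mathcal H$ define

$$A_1(\zeta,y)=(2\zeta+\langle1,y\rangle,\ \zeta+\lambda y),\qquad E(\zeta,y)=(0,(\eta-1)y),\qquad b_1=(1,0).$$

Then $\|E\|\le\epsilon$. The operator $A_1$ is symmetric and lies at distance $1$ from $\operatorname{diag}(2,\lambda)$, so its spectrum is in $S$. Let

$$\mathcal K_j=\mathbb R\oplus\{\eta\,p(\lambda\eta):\ p\text{ real},\ \deg p<j\},\qquad\mathcal K_0=\mathbb R\oplus\{0\}.$$

If $v\in\mathcal K_{j-1}$, then $(I+E)(\xi b_1-A_1v)\in\mathcal K_j$ for every real $\xi$.

Let $v=(\zeta,y)\in\mathcal K_k$ have residual norm $\tau=\|b_1-A_1v\|$. By (13), $\tau\ge\|\zeta+\lambda y\|\ge\mu_k|\zeta|$. Since $|\lambda|\ge2$, we also have $\|y\|\le(\tau+|\zeta|)/2$. The first coordinate of the residual then gives

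$$1\le\tau+2|\zeta|+\|y\|\le4\tau/\mu_k. \tag{14}$$

It remains to confine the algorithm to these subspaces. Take $n=\dim\mathcal H+k+2$. While the algorithm runs, we construct an isometry $\mathbf Q:\mathbb R\oplus\mathcal H\to\mathbb R^n$, starting from any unit vector $\mathbf b=\mathbf Qb_1$.

When evaluation $j$ is requested, $\mathbf Q$ has been defined on $\mathcal K_{j-1}$. Split the requested vector as

$$\mathbf v_j=\mathbf Qv_j+\mathbf g_j,\qquad v_j\in\mathcal K_{j-1},\quad\mathbf g_j\perp\mathbf Q\mathcal K_{j-1}.$$

Extend $\mathbf Q$ to $\mathcal K_j$, keeping its range orthogonal to $\mathbf g_1,\dots,\mathbf g_j$, and answer

$$\mathbf w_j=\mathbf Q(I+E)(\xi_jb_1-A_1v_j)-2\mathbf g_j.$$

Split the output in the same way, as $\mathbf x_k=\mathbf Qv_{k+1}+\mathbf g_{k+1}$ with $v_{k+1}\in\mathcal K_k$. Complete $\mathbf Q$ with range orthogonal to all $\mathbf g_j$.

The matrix $\mathbf A=\mathbf QA_1\mathbf Q^T+2(\mathbf I-\mathbf{QQ}^T)$ has its spectrum in $S$, and all answers are admissible for it. By (14),

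$$\|\mathbf b-\mathbf{Ax}_k\|\ge\|b_1-A_1v_{k+1}\|\ge\mu_k/4.$$

Lemma 4.1 completes the proof. ∎

COROLLARY 4.3. *Fix $\epsilon\in(0,1)$. Let $\kappa\ge\kappa_0(\epsilon)$ and $0<\tau\le1/\kappa$. The least number of evaluations with which a deterministic algorithm can guarantee the relative residual $\tau$, for all symmetric matrices with spectrum in $S$ and all admissible errors, lies between $c\kappa^\gamma\ln(1/\tau)$ and $C\kappa^\gamma\ln(1/\tau)$. The upper bound is attained with $O(\ln\kappa\,\ln\ln\kappa)$ vectors.*

*Proof.* The lower bound follows from Theorem 4.2 once $\kappa_0\ge16$. For the upper bound, take $\delta=1/\ln\kappa$ in Theorem 3.2, so that $\kappa^{\gamma\delta}=e^\gamma$. ∎

## 5. Discussion and conclusions.

The loss of accuracy described in [19] comes from the way in which MINRES assembles its iterates. The limitation found here persists when the assembly is exact, and it applies to every recurrence of the form (2). At any fixed error level, the condition numbers that $m$ vectors can handle for indefinite systems grow exponentially in $m$, and no faster. More iterations cannot make up for missing storage.

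With enough storage, the model (1) sets no limit on $\kappa$. The errors cost a change in the exponent of $\kappa$, and this change tends to zero with $\epsilon$. For definite systems $\gamma<1$ for every $\epsilon<1$, so some acceleration over steepest descent always survives. Because Figure 1 uses only residuals, the same speed is available in inner-outer iterations with a fixed inner tolerance.

These are worst-case statements about the model (1), with no restriction on $n$ or on the direction of the errors. The constant in Theorem 2.5 grows very rapidly as $\epsilon$ decreases. The theorem therefore does not predict failure in double precision at ordinary condition numbers. It also does not cover discontinuous coefficient rules, such as branching on a computed norm. Theorem 3.2 assumes exact linear combinations and knowledge of $\epsilon$ and $S$.

We have not determined how the necessary storage depends on $\epsilon$, or whether the factor $\ln\ln\kappa$ in Corollary 4.3 is needed. We also do not know whether bounded storage can attain the optimal exponent in the definite case.

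## Appendix.

The first lemma is a classical estimate of Phragmén–Lindelöf type.

LEMMA A.1. *Let $g$ be subharmonic in $\mathbb C$. Consider a sector with vertex $0$, radius $\varrho$, and opening $\pi/\gamma<2\pi$. If $g\le0$ on its straight sides and $g\le U$ on its arc, with $U\ge0$, then $g(z)\le2U(|z|/\varrho)^\gamma$ inside the sector.*

*Proof.* After a rotation, $\zeta=(z/\varrho)^\gamma$ maps the sector onto the upper half of the unit disc. The bounded harmonic function $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ equals $0$ on the diameter and $1$ on the semicircle, and it is at most $\frac4\pi|\zeta|$. Now apply the maximum principle. ∎

The second lemma is a time-varying analogue of the bound for a transfer function by twice the sum of its Hankel singular values [7].

LEMMA A.2. *Let $\Phi=(\Phi_{ij})$ be a real block matrix with $\Phi_{ij}=0$ for $i\le j$. The row and column partitions may differ. With $\Phi^{(t)}=(\Phi_{ij})_{i>t\ge j}$,*

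$$\|\Phi\|\le2\pi\max_t\|\Phi^{(t)}\|_*.$$

*Proof.* Let $x$ and $y$ be unit vectors, with blocks $x_i$ and $y_j$. Put $l_i=\|x_i\|^2+\|y_i\|^2$. By continuity, we may assume that all $l_i>0$. Divide $[0,2]$ into consecutive intervals $\Delta_i$ of length $l_i$, with midpoints $s_i$.

For $i>j$ we have $\sum_{t=j}^{i-1}(s_{t+1}-s_t)=s_i-s_j$. Therefore

$$x^T\Phi y=\sum_t(s_{t+1}-s_t)\operatorname{tr}\bigl(X_t^T\Phi^{(t)}\bigr),\qquad X_t\equiv\Bigl(\frac{x_iy_j^T}{s_i-s_j}\Bigr)_{i>t\ge j}.$$

By Jensen's inequality, block $(i,j)$ of $X_t$ has norm at most

$$\frac{\sqrt{l_il_j}}{s_i-s_j}\le\frac1{\sqrt{l_il_j}}\int_{\Delta_i}\int_{\Delta_j}\frac{ds'\,ds}{s-s'}.$$

Measure $s$ and $s'$ by their distances $v$ and $v'$ from the common endpoint of $\Delta_t$ and $\Delta_{t+1}$. The numbers on the right then form a compression of the integral operator with kernel $1/(v+v')$ on $L^2(0,\infty)$. By Hilbert's inequality, this operator has norm $\pi$.

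Hence $\|X_t\|\le\pi$, and each trace has modulus at most $\pi\|\Phi^{(t)}\|_*$. The assertion follows from $\sum_t(s_{t+1}-s_t)\le2$. ∎
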